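# On the Completeness of Sparse Geometric MPNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks for molecules and materials communicate within a cutoff radius and use features of low angular degree. Existing completeness theorems for such networks either require all-to-all messages or exclude symmetric inputs. We remove both restrictions. Let $\rho$ be the smallest scale at which a point set in $\mathbb R^3$ is connected and has no collinear neighborhood. We prove that scalar and vector features identify every finite point cloud once the cutoff exceeds $3\rho$. The constant $3$ is optimal, even for features of any higher fixed degree. For periodic crystals, features of degree at most $6$ suffice at the same cutoff, whereas degree $2$ fails at every fixed multiple of $\rho$. For finite clouds we also give an explicit architecture that attains the guarantee for almost all weights.

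## 1 Introduction

An invariant model is *complete* if it separates every two inputs that are not congruent. Completeness is the property behind universal approximation, and it is the usual measure of the expressive power of a geometric message-passing neural network (MPNN).

The theory is well developed when all pairs of nodes communicate. Distances alone do not suffice (Pozdnyakov & Ceriotti, 2022), while equivariant features of sufficiently high degree do (Dym & Maron, 2021). Recently, Dym et al. (2026) showed that vector features already suffice.

Practical models, however, only connect nodes within a cutoff radius. For sparse graphs, Sverdlov & Dym (2025) proved that vector features separate *generic* inputs whenever the graph is connected. They left symmetric and other non-generic inputs open. Hordan et al. (2026) proved completeness under a cutoff with features of degree about $9K^2$, where $K$ bounds the number of nodes in a cutoff ball. They assume that the cloud contains no two congruent ordered quadruples.

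Both results exclude benzene, fullerenes and all crystals. The difficulty is that low-degree features degenerate at symmetric sites (Joshi et al., 2023; Cen et al., 2024), and in a sparse graph such sites can block the passage of orientation information.

**Question 1.** Can low-degree message passing on a sparse graph identify point clouds with no genericity or asymmetry assumption?

We show that it can, and we find the exact cutoff needed. Let $\rho(X)$ be the smallest radius at which $X$ is connected and no neighborhood is collinear. Scalar and vector features identify $X$ whenever the cutoff exceeds $3\rho(X)$ (Theorem 3.1). With any smaller constant, no fixed degree suffices (Proposition 6.1).

The proof uses the centroid of the cloud. A crystal has no centroid, and it has no finite full graph to fall back on.

**Question 2.** Does some fixed feature degree suffice for all periodic crystals?

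Degree $6$ suffices, again at any cutoff above $3\rho(X)$. This degree does not depend on the unit cell or on the number of neighbors. In contrast with finite clouds, degrees $1$ and $2$ are insufficient (Theorem 4.1).

**Contributions.**

- We prove completeness of vector message passing on cutoff graphs, with the optimal cutoff constant.
- We show that the degree needed for crystals is an absolute constant between $3$ and $6$.
- We give a simple sparse architecture that is complete and universal on finite clouds with almost all weights.
- We show that cross products, or some other parity-odd operation, are necessary for vector networks, and that linear depth is necessary in the worst case.

**Appendix.** Related work is in Appendix A and the full proofs are in Appendix B.

## 2 Setup: Cutoff Graphs and Networks of Bounded Degree

**Point clouds and crystals.** A *cloud* is a finite subset of $\mathbb R^3$. A *crystal* is a finite union of cosets of a lattice of rank three. Their points are called *nodes*. Each node has a label from a fixed finite set of numbers, such as its atomic number, and in a crystal the labels are periodic. We write $n$ for the number of nodes, counted per unit cell in a crystal. Two inputs are *congruent* if a rotation in $SO(3)$ and a translation map one onto the other and preserve labels. Thus we also ask models to detect chirality.

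**Cutoff graphs.** Fix a cutoff $r>0$. Nodes $x,z$ are *adjacent*, written $x\sim z$, if $0<|x-z|<r$.

**Definition 2.1.** Let $B_\rho(x)=\{z\in X:|z-x|\le\rho\}$. The *spacing* $\rho(X)$ is the least $\rho$ for which

1. the *$\rho$-graph*, which joins nodes at distance at most $\rho$, is connected, and
2. no set $B_\rho(x)$ with $x\in X$ is contained in a line.

Every crystal and every non-collinear cloud has finite spacing. In diamond it is the bond length, about $1.54$ Å. If nodes are at least $\delta$ apart, each has at most $(1+2r/\delta)^3$ neighbors. A cutoff just above $3\rho$ therefore gives $O(n)$ edges whenever $\rho/\delta$ is bounded.

**Networks.** Let $V_l$ be the irreducible representation of $SO(3)$ of dimension $2l+1$. A *space of degree $L$* is a finite direct sum of copies of $V_0,\dots,V_L$. A *degree-$L$ network* of depth $T$ starts from the labels $h^0(x)$ and computes

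$$
h^{t+1}(x)=U_t\Big(h^t(x),\ \sum_{z\sim x}m_t\big(h^t(x),h^t(z),z-x\big)\Big).
$$

Here $m_t$ and $U_t$ are $SO(3)$-equivariant maps with values in spaces of degree $L$. The output is $\sum_x f(h^T(x))$ with $f$ invariant. For a crystal, we sum over a unit cell and divide by its volume.

Degree $1$ means scalar and vector features. It includes EGNN (Satorras et al., 2021), PaiNN (Schütt et al., 2021) and EGenNet (Sverdlov & Dym, 2025). Higher degrees include tensor field networks (Thomas et al., 2018) and MACE (Batatia et al., 2022).

We impose no regularity on these maps, but allowing only polynomials would give the same separation power. Indeed, on a given pair of inputs each map is evaluated on finitely many orbits. The equivariant functions on those orbits form a finite-dimensional space. Restrictions of equivariant polynomials are dense in this space, by polynomial approximation and averaging, so they fill it.

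**Definition 2.2.** A class of networks *identifies* a cloud (or crystal) $X$ if, for every cloud (or crystal) $X'$ not congruent to $X$, some network in the class gives $X$ and $X'$ different outputs.

Nothing is assumed about the size or spacing of $X'$.

## 3 Expressive Power on Point Clouds

**Theorem 3.1 (vector features suffice).** *Let $X$ be a cloud with $n$ nodes and let $r>3\rho(X)$. Then degree-$1$ networks of depth $3n$ identify $X$.*

*Proof idea.* Suppose that $X$ and $X'$ are not separated. Within $3n$ layers the features stabilize, and every node knows its position relative to the centroid. A node with two independent vector features determines a rotation that aligns its neighborhood with a neighborhood in $X'$. We must show that one rotation works everywhere, even across regions where no node has such a frame.

In these regions, all vector features are radial. This forces each class of equivalent nodes to be an antipodal pair, a regular polygon or one of seven polyhedra. Such a class can replace a frame. The key fact is that its vertex stabilizer has prime order $p$, and no proper nonempty set of $p$-th roots of unity sums to zero. A framed node next to the class must therefore share all of its rotational symmetries. The octahedron, whose stabilizer has order $4$, needs a separate argument. See Appendices B.1–B.3. $\square$

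## 4 Expressive Power on Crystals

**Theorem 4.1 (degree six suffices and degree two does not).** *Let $X$ be a crystal with $n$ nodes per unit cell and let $r>3\rho(X)$. Then degree-$6$ networks of depth $9n$ identify $X$.*

*Conversely, for every $r$ there are two non-congruent crystals of spacing at most $1$ that no degree-$2$ network separates, at any depth.*

*Proof idea.* A node whose feature has a finite stabilizer passes on its neighborhood without loss. At any other node, equivalent neighbors form designs of strength $6$ on spheres or circles. Such designs are crowded, so they contain equivalent nodes at a smaller distance. A minimal-distance argument then gives a node with finite stabilizer in every ball of radius $\rho(X)$. For the converse, we stack triangular layers in two different ways. See Appendix B.4. $\square$

## 5 Building a Complete Sparse Network

In Theorem 3.1 the separating network may depend on the pair. We now give a single network, which we call CrossNet. It follows EGenNet in forming linear combinations of vector channels, and it adds inner products and cross products.

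**Aggregation.** A node holds a scalar $s(x)$, initialized to its label, and three vectors $v_1(x),v_2(x),v_3(x)$, initialized to zero. For a pair $(x,z)$, let $w_1,\dots,w_{28}$ be the seven vectors $v_q(x)$, $v_q(z)$, $z-x$ and their pairwise cross products. Let $I(x,z)$ consist of $s(x)$, $s(z)$ and the Gram matrix of the $w_c$. Set $\chi(x,z)=\max(0,r^2-|z-x|^2)^2$. A layer computes

$$
s^+(x)=\sum_z\chi(x,z)\,\phi_0(I(x,z)),\qquad
v_q^+(x)=\sum_z\chi(x,z)\sum_{c=1}^{28}\phi_{q,c}(I(x,z))\,w_c .
$$

The sums run over $x$ and its neighbors. Each $\phi$ is a single neuron $\tanh(a\cdot I+b)$ with its own parameters.

**Readout.** After $3n$ layers, the output is $F_\theta(X)=\sum_x\phi_{\rm out}(I(x,x))$. It is continuous in the positions, and each layer takes time linear in the size of the graph.

Let $\mathcal C_{n,r}$ be the set of $n$-node clouds with $3\rho(X)<r$.

**Theorem 5.1.**

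1. *If $X,X'\in\mathcal C_{n,r}$ are not congruent, then $F_\theta(X)\ne F_\theta(X')$ for Lebesgue almost every $\theta$.*
2. *For almost every $(\theta_1,\dots,\theta_{6n+1})$, the map $\mathbf F=(F_{\theta_1},\dots,F_{\theta_{6n+1}})$ separates all non-congruent pairs in $\mathcal C_{n,r}$.*

*Proof idea.* On a fixed pair, a generic CrossNet layer retains everything that any degree-$1$ layer can compute. Theorem 3.1 and analyticity give the first claim. The finite witness theorem of Amir et al. (2023) gives the second. See Appendix B.5. $\square$

**Corollary 5.2.** *For such $\mathbf F$, every continuous invariant function on a compact subset of $\mathcal C_{n,r}$ is a uniform limit of functions $\mathrm{MLP}\circ\mathbf F$.*

## 6 Separation Examples

The next result shows that the cutoff, the use of chirality and the order of the depth in Theorem 3.1 are all needed. Degree $0$ already fails on full graphs (Pozdnyakov & Ceriotti, 2022).

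**Proposition 6.1.** *In each case below there are two clouds, not related by any isometry, that no network of the stated kind separates.*

1. *(Cutoff.) For any $r<3$ and any $L$: clouds of spacing $1$, and degree-$L$ networks of any depth.*
2. *(Cross products.) For any $r$: clouds of spacing at most $1$, and networks of any depth whose maps are $O(3)$-equivariant and whose features and messages are scalars and ordinary (polar) vectors.*
3. *(Depth.) For any $r$ and any even $n\ge8$: $n$-node clouds of spacing $\sqrt2$, and networks of any degree and of depth at most $(n-4)/(4r)$.*

*Proof idea.* The examples are two rotors on a common axle, a flat wheel with chiral decorations on its two rims, and a ladder with marked ends. See Appendix B.6. $\square$

By the second part, EGNN, PaiNN and EGenNet are incomplete at every fixed ratio of cutoff to spacing.

## 7 Limitations and Future Work

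Our positive results use messages that are nonlinear functions of an edge. They do not establish completeness of more restricted layers, such as those of MACE, and they say nothing about training or numerical stability. Linear depth is necessary in the worst case, but depth proportional to the graph diameter might suffice. For crystals, we have not determined which of $3,4,5,6$ is the optimal degree.

## Appendix A: Related Work

**Full graphs.** Higher-order Weisfeiler–Leman tests and subgraph networks are complete on full graphs (Delle Rose et al., 2023; Hordan et al., 2024; Li et al., 2025). They store features on pairs of nodes.

**Comparison with Dym et al. (2026).** This is the closest work. It first proved that vector features with cross products are complete on the full graph. It also introduced the dichotomy between frames and the balanced configurations of Leech (1957) for this purpose.

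On the full graph, one node with a frame sees the whole cloud. If there is no such node, the cloud is balanced at all distances, so Leech's theorem applies. Under a cutoff neither statement is available, and regions with and without frames must be glued together. This gluing is the main work of our proof, and it needs no computer case analysis. On the other hand, their theorem has constant depth and allows collinear clouds and repeated points, which ours does not recover.

**Sparse graphs.** The maximally expressive networks of Joshi et al. (2023) and Sverdlov & Dym (2025) assume injective equivariant aggregation. The latter paper realizes this assumption for generic inputs. In bounded degree it fails on sufficiently symmetric inputs. Wang & Zhang (2022) propagate local frames under the assumption that neighborhoods are not symmetric, and Lemma B.2 builds on this idea. The cutoff theorem of Hordan et al. (2026) uses a single MACE layer, at the price of high degree and an asymmetry assumption.

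Proposition 6.1(1) adapts the rotationally symmetric examples of Joshi et al. (2023) and is close to the two-ring example of Hordan et al. (2026). Proposition 6.1(3) adapts the $k$-chains of Joshi et al.

**Crystals.** Complete invariants of crystals are known outside message passing (Anosova & Kurlin, 2021). Yan et al. (2024) construct input graphs that determine a crystal. Theorem 4.1 concerns the output of a network on the ordinary cutoff graph.

## Appendix B: Proofs

We often use the following fact. It holds because the weights of $V_l$ about any axis are $-l,\dots,l$.

**(F)** A vector in a space of degree $L$ that is fixed by a rotation of order greater than $L$ is fixed by all rotations about the same axis.

In the positive results we write $\rho=\rho(X)$ and $B(x)=B_\rho(x)$. The assumption $r>3\rho$ gives:

**(C)** If $u,v\in X$ and $|u-v|\le\rho$, then any two distinct nodes of $B(u)\cup B(v)$ are adjacent.

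### B.1 Stable features

Let $(L,T)$ be $(1,3n)$ or $(6,9n)$. Assume that no degree-$L$ network of depth $T$ separates $X$ from $X'$. We must show that they are congruent. A *feature* of depth $t$ is the function $h^t$ of some degree-$L$ network, regarded as a function on $X\sqcup X'$.

By (F), stabilizers in degree $1$ are $SO(3)$, $SO(2)$ or trivial. In degree $6$ they are $SO(3)$, $O(2)$, $SO(2)$, cyclic or dihedral groups with rotations of order at most $6$, or polyhedral groups. The finite ones have order at most $60$. A strictly decreasing chain of stabilizers therefore has at most $\ell$ steps, where $\ell=2$ for $L=1$ and $\ell=8$ for $L=6$. In both cases $T=(\ell+1)n$.

**Lemma B.1.** *There is a feature $h$ of depth at most $T$ such that every feature, of any depth, is an equivariant function of $h$ on $X\sqcup X'$.*

*Proof.* Let $\Gamma_t(x,y)$ be the set of rotations $Q$ such that $Qg(x)=g(y)$ for all features $g$ of depth $t$. It is empty or a coset of $\Gamma_t(x,x)$. It decreases with $t$, since a layer can copy its input. Features can be concatenated, chains of stabilizers are finite, and there are finitely many nodes modulo periods. Hence a single feature $h_t$ of depth $t$ defines all the sets $\Gamma_t(x,y)$.

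The relation $\Gamma_t(x,y)\neq\emptyset$ partitions the nodes into classes. For $t\le T$, every class meets $X$, since otherwise its indicator would be a separating readout. So if $t<T$ and $\Gamma_{t+1}\ne\Gamma_t$, then either the number of classes in $X$ grows or the stabilizer of a node of $X$ shrinks. This can happen at most $(n-1)+\ell n<T$ times.

Choose $t<T$ with $\Gamma_{t+1}=\Gamma_t$, and let $h=h_t$. A layer applied to an equivariant function of $h$ produces a feature of depth $t+1$. That feature is again an equivariant function of $h$. Induction on the depth finishes the proof. $\square$

Fix this $h$. The *color* of a node $x$ is the orbit of $h(x)$, and $H_x$ is the stabilizer of $h(x)$. The *datum* of an edge $(x,z)$ is $\varepsilon(x,z)=(h(x),h(z),z-x)$, and the color of the edge is the orbit of its datum. Applying Lemma B.1 to sums of messages gives two properties.

**(S1)** Nodes of the same color have the same label and the same number of outgoing edges of each color.

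**(S2)** For every equivariant map $m$ into a space of degree $L$, the sum $\sum_{z\sim x}m(\varepsilon(x,z))$ is fixed by $H_x$.

In (S2), it suffices to specify an $H_x$-equivariant map on data whose first entry is $h(x)$. Such a map extends equivariantly to the rotated data, and by zero elsewhere.

Let $Y$ be a connected component of the cutoff graph of $X'$. Every color of $Y$ occurs in $X$. By (S1) and the connectivity of $X$, every color of $X$ also occurs in $Y$.

Call a node $x$ *framed* if $H_x$ is finite.

**Lemma B.2.** *Let $x$ be framed and let $Qh(x)=h(y)$. For every $z\sim x$, the point $y+Q(z-x)$ is a neighbor of $y$, and its feature is $Qh(z)$.*

*Proof.* Let $E$ consist of the elements of the orbit of $\varepsilon(x,z)$ whose first entry is $h(y)$. This is one orbit of the finite group $H_y$, and it contains $Q\varepsilon(x,z)$. Let $E_0\subseteq E$ consist of the data of actual edges at $y$. It is nonempty by (S1). We must show that $E_0=E$. For $L=1$ this is immediate, because $H_y$ is trivial.

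For $L=6$, every real irreducible representation of $H_y$ occurs in $V_0\oplus\dots\oplus V_3$. For the cyclic and dihedral groups above, the constants, the axial coordinate and the planes of weights $1,2,3$ supply all of them. For the polyhedral groups, this follows from the standard decompositions:

| Group | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|
| tetrahedral | $T$ | $E+T$ | $A+2T$ |
| octahedral | $T_1$ | $E+T_2$ | $A_2+T_1+T_2$ |
| icosahedral | $T_1$ | $H$ | $T_2+G$ |

Thus the permutation representation of $H_y$ on the set $E$ embeds in a space of degree $3$. Send each element of $E$ to its basis vector, and all other data to zero. By (S2), the indicator of $E_0$ is $H_y$-invariant. Hence $E_0=E$. $\square$

### B.2 Color classes in a finite cloud

In B.2 and B.3, the inputs are clouds and $L=1$.

**Centering.** Let $\Delta$ be the Laplacian of the cutoff graph of $X\sqcup X'$. Applied to the positions, it gives the feature $\sum_{z\sim x}(x-z)$. It also maps vector features to vector features. As in finite-time consensus (Sundaram & Hadjicostis, 2007), choose a polynomial $p$ with $p(\lambda)=1/\lambda$ at every nonzero eigenvalue of $\Delta$. Then $p(\Delta)\Delta$ subtracts from each position the centroid of its component, and the result is a feature.

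Translate $X$ and $Y$ so that both centroids are $0$. By Lemma B.1,

$$
Qh(x)=h(y)\quad\Longrightarrow\quad Qx=y\qquad(x,y\in X\sqcup Y).
$$

In particular, the color of a node determines its norm. If $x\ne0$ is unframed, then $H_x$ is the group of rotations about $\mathbb Rx$. So (S2) gives:

**(B)** If $x\ne0$ is unframed, its neighbors of a given color at a given distance have their sum in $\mathbb Rx$.

A rotation $Q$ *matches* an unframed node $x\in X$ if $Qx$ is a node of $Y$ of the same color. It *matches* a framed node $x$ if, in addition, $h(Qx)=Qh(x)$. Let $\mathcal M(w)$ be the set of rotations that match a framed node $w$. This set is nonempty. By Lemma B.2, each of its elements matches all neighbors of $w$.

**Lemma B.3.** *Let $w\in X$ be framed, let $z\neq0$ be an unframed neighbor of $w$, and let $z'\in Y$ have the color of $z$. The set $\mathcal R=\{Q\in\mathcal M(w):Qz=z'\}$ is nonempty, and its size does not depend on $z'$.*

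*Suppose that $\mathcal R\subseteq Q_0C_m$, where $C_m$ is the group of $m$ rotations about $\mathbb Rz$. If $m$ is prime, then $\mathcal R=Q_0C_m$. If $m=4$, then $\mathcal R$ is closed under right multiplication by the half-turn about $\mathbb Rz$.*

*Proof.* By Lemma B.2, the map $Q\mapsto(z',Qw)$ sends $\mathcal R$ to edges at $z'$ with the color of $(z,w)$. It is a bijection, because each such edge has datum $Q\varepsilon(z,w)$ for exactly one $Q$. The first claims now follow from (S1).

Since $w$ is framed, some vector channel $v$ of $h(w)$ is not parallel to $z$. By (S2), $\sum_{Q\in\mathcal R}Qv\in\mathbb Rz'$. Hence $\sum_{Q\in\mathcal R}Q\xi=0$, where $\xi\neq0$ is the component of $v$ orthogonal to $z$. So $\mathcal R$ corresponds to a nonempty set of $m$-th roots of unity with sum zero. For prime $m$, such a set contains all the roots. For $m=4$, it is closed under negation. $\square$

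A subset of the unit sphere is *standard* if it is one of the following:

- an antipodal *pair*;
- a regular polygon, with at least three vertices, on a great circle;
- the vertex set of a Platonic solid;
- the vertex set of a *quasiregular* solid, that is, a cuboctahedron or an icosidodecahedron.

Two points of a finite set on the sphere are *in contact* if their distance is the minimal distance in the set. For a standard set other than a pair, the arcs between contacts tile the sphere. We call the edges and faces of this tiling its *cells*. A polygon has two hemispherical faces.

The next lemma is a nearest-neighbor form of Leech's classification. We prove it because his theorem assumes balance at all distances.

**Lemma B.4.** *Let $S$ be a finite subset of the sphere with minimal angle $\theta$. Suppose that each point has exactly $p\ge1$ contacts, and that their sum is parallel to that point. Then $S$ is standard, and $(p,\theta)$ determines it up to rotation.*

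*Proof.* If $\theta=\pi$, then $S$ is a pair. Otherwise the unit tangents from a point to its contacts sum to zero. Thus $p\ge2$, and the gaps between consecutive tangents are at most $\pi$. By the spherical law of cosines, any two tangents make an angle of at least

$$
\alpha=\arccos\frac{\cos\theta}{1+\cos\theta}>\frac\pi3,
$$

with equality exactly when the two contacts are in contact with each other. Hence $p\le5$. By the triangle inequality, contact arcs meet only at endpoints.

Let $K$ be a component of the contact graph. If $p=2$, then $K$ is a regular polygon on a great circle. For larger $p$ we use Euler's formula in the form

$$
\sum_{x\in K}\Big(1-\frac p2+\sum_{\text{corners at }x}\frac1{\text{length of the face}}\Big)=2 .
$$

If $p=3$, all gaps are $2\pi/3$. If $p=5$, the formula gives a vertex with at least four triangular corners. Its tangents are $1,\omega,\dots,\omega^4$ with $\omega=e^{i\alpha}$ and $4\alpha<2\pi$. They sum to zero, so $\alpha=2\pi/5$, and then all gaps at all vertices are $2\pi/5$. In both cases, $K$ is generated from any one edge by repeated rotations through $2\pi/p$ about endpoints. So every rotation that takes an edge of $K$ to an edge of $K$ preserves $K$.

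If $p=4$, the tangents at each vertex form two opposite pairs, and the formula gives a contact triangle. The half-turn about a vertex of a contact triangle produces a second contact triangle. Together, the two contain all four contacts of that vertex. Thus $K$ is generated from any contact triangle by repeated half-turns about vertices. So every rotation that takes a contact triangle of $K$ to a contact triangle of $K$ preserves $K$.

For $p=3,4,5$, it follows that $K$ is an orbit of a finite rotation group, with nontrivial stabilizers, and that $K$ does not lie on a great circle. By the classification of finite rotation groups, $K$ is Platonic or quasiregular.

A second component would also be standard, so its points would sum to zero. But it would lie inside an open face of $K$, and hence in an open hemisphere. Therefore $S=K$. Finally, different standard shapes have different values of $(p,\theta)$. $\square$

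For a color class $a\subseteq X$, let $a'\subseteq Y$ be the class of the same color. If their norm is nonzero, let $\hat a$ and $\hat a'$ be their sets of directions. Call $a$ *standard* if its nodes are unframed and nonzero, and $\hat a,\hat a'$ are standard sets of the same shape.

**Lemma B.5.** *Let $a,b$ be standard classes that are equal or joined by an edge. Then one of the following holds.*

1. *$\hat a=\hat b$.*
2. *$\hat b$ is a pair, and $\hat a$ is a pair or a polygon on its equator.*
3. *$\hat b$ is an octahedron, and $\hat a$ is one of the two tetrahedra formed by its face centers.*
4. *For some $k$, the set $\hat a$ consists of the centers of all $k$-vertex cells of $\hat b$. Here $k\ge3$ if $\hat b$ is quasiregular.*

*The same alternative, with the same $k$, holds for $a',b'$.*

*Proof.* Assume that $a\ne b$. The closest pairs between $a$ and $b$ are edges. By (S1), every node of $a$, $b$, $a'$ and $b'$ belongs to such a pair, with a multiplicity that depends only on its color. If these pairs subtend the angle $0$, we are in case 1. Otherwise $\hat a\cap\hat b=\emptyset$.

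Fix $u\in\hat a$. By (B), the points of $\hat b$ nearest to $u$ have their sum in $\mathbb Ru$. If $\hat b$ is a pair, this forces $u$ onto its equator, which is case 2. Otherwise the nearest points are the vertices of the face of $\operatorname{conv}\hat b$ that maximizes $\langle u,\cdot\rangle$. The maximum is positive unless $u$ is a pole of a polygon. In either event, $u$ is the center of a cell.

Call the cells that arise in this way *selected*. They all have the same number $k$ of vertices. Every vertex of $\hat b$ lies in the same number $q\geq 1$ of selected cells. By (B), the unit tangents from a vertex toward the centers of these cells sum to zero. We now go through the shapes of $\hat b$.

*Vertices with $2$, $3$ or $5$ contacts.* The $k$-vertex cells at a vertex are equally spaced, and their number is prime. So all of them are selected.

*Faces of a quasiregular solid.* Exactly two faces of each size meet at a vertex, and both must be selected.

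*Faces of an octahedron.* Either all four faces at each vertex are selected, or two opposite ones are. The second possibility is case 3.

*Edges, when vertices have four contacts.* Here $q=2$ or $q=4$. If $q=2$, the selected edges form disjoint great circles that cover $\hat b$. This is impossible, since any two great circles meet and $\hat b$ is not planar. So all edges are selected. For a quasiregular solid, this would give $24$ or $60$ points not on a great circle, which is not a standard set.

The alternative is determined by the shapes, the closest distance, $k$ and $q$. By (S1), these are the same in $Y$. $\square$

Call a standard class *strong* if it is neither a pair nor an octahedron. Strong classes have two properties that we need. First, by Lemma B.5, if $b$ is strong and $Qb=b'$, then $Qa=a'$ for every standard class $a$ joined to $b$. Second, in the rotation group of a strong class, the stabilizer of a vertex has order $2$, $3$ or $5$.

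Call $B(v)$ *bare* if it contains no framed node.

**Lemma B.6.** *Let $B(v)$ be bare. Then every nonzero node of $B(v)$ lies in a standard class. A rotation that matches all nodes of $B(v)$ maps each of these classes $a$ onto $a'$.*

*Proof.* We begin with two observations. If $x,z$ are adjacent, unframed and linearly independent, then (B) gives a second node with the color of $z$ at distance $|z-x|$ from $x$. If an unframed class contains two adjacent nodes, then its closest pairs are edges, so the class is standard by (S1), (B) and Lemma B.4.

Suppose that $v=0$. Then $B(v)$ is a union of classes, and its nodes are pairwise adjacent. Each nonzero node in it is linearly independent of another one. The observations give the first claim. The second follows from $|a|=|a'|$.

Now let $v\ne0$, and let $a$ be its class. Let $z\in B(v)\setminus\mathbb Rv$ have class $b$. Such a node exists by Definition 2.1. By the first observation, each of $a$ and $b$ contains two nodes within distance $2\rho$. So both classes are standard. A nonzero node $\lambda v\in B(v)$ has class $\lambda a$, with counterpart $\lambda a'$, by (S1). This proves the first claim.

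Let $Q$ match all of $B(v)$. Let $N$ consist of the nodes of $b\setminus\mathbb Rv$ nearest to $v$. Then $N\subseteq B(v)$, and by (S1), $QN$ is the analogous set for $Qv$ in $b'$. By Lemma B.5, the directions of $N$ are the contacts of $v/|v|$ in case 1, the whole pair in case 2, and the vertices of a cell in cases 3 and 4.

So, apart from the immediate case of a pair, the congruent sets $Q\hat b$ and $\hat b'$ share an edge. If they are quasiregular, they share a face. The rotation group of a polygon or Platonic solid is transitive on directed edges. That of a quasiregular solid is transitive on faces of a given size with a marked vertex. Therefore $Qb=b'$.

In every case of Lemma B.5, the set $\hat a$ is determined by $\hat b$, its own shape and one of its points. Since $Qv\in a'$, we get $Qa=a'$. The classes $\lambda a$ follow. $\square$

### B.3 Proof of Theorem 3.1

We define *anchors* of a ball $B(v)$ as follows.

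- If $B(v)$ is not bare, each framed node in it is an anchor.
- If $B(v)$ is bare, each strong class that meets it is an anchor.
- Suppose that $B(v)$ is bare and meets no strong class. By Lemma B.5, its nonzero classes are either all pairs, or all octahedra with the same directions. In the first case two of the pairs are orthogonal, because $B(v)$ is not collinear. Two such pairs form an anchor, called a *cross*. In the second case we call $v$ *octahedral*, and $B(v)$ has no anchor.

For a strong class or a cross $A$, let $\mathcal M(A)$ be the set of rotations that map each class in $A$ onto its counterpart in $Y$. This set is nonempty.

**Lemma B.7.** *Let $|u-v|\le\rho$, and let $A,A^*$ be anchors of $B(u),B(v)$. Then $\mathcal M(A)=\mathcal M(A^*)$, and these rotations match every node of $B(u)$.*

*Proof.* We use (C) throughout. If $A$ is a framed node, every $Q\in\mathcal M(A)$ matches all of $B(u)\cup B(v)$.

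Otherwise, every $Q\in\mathcal M(A)$ maps each standard class that meets $B(u)\cup B(v)$ onto its counterpart. For a strong class $A$, this was noted above. For a cross, Lemma B.5 shows that such a class is a pair, lying on one of the two lines of the cross or on the third orthogonal line, with the same alternative in $Y$. An unframed node at $0$ is matched by every rotation.

This proves the last claim. By symmetry, it also proves the equality when both anchors are framed nodes or neither is.

It remains to treat the case where $A=w$ is framed and $B(v)$ is bare. Lemma B.6 gives $\mathcal M(w)\subseteq\mathcal M(A^*)$. Conversely, take $Q_0\in\mathcal M(A^*)$ and a node $z\in A^*\cap B(v)$. The elements of $\mathcal M(A^*)$ that send $z$ to $Q_0z$ form a coset $Q_0C_m$ with $m$ prime; for a cross, $m=2$. Lemma B.3 gives $Q_0\in\mathcal M(w)$. $\square$

Let $Z$ be the set of octahedral nodes. If $Z$ is empty, then Lemma B.7 and the connectivity of the $\rho$-graph give a rotation that matches all of $X$. We now obtain such a rotation when $Z\ne\emptyset$.

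If $v\in Z$ is nonzero, then $B(v)$ contains a node orthogonal to $v$, so $|v|\le\rho$. Hence every $B(v)$ with $v\in Z$ contains a nonzero node of norm at most $\rho$. Any two such nodes are equal or adjacent. By Lemma B.5, all these balls have the same octahedron of directions $\Omega$, and the same holds for the corresponding classes in $Y$. Rotate $Y$, together with its features, so that its octahedron is also $\Omega$.

Let $\mathbb O$ be the rotation group of $\Omega$. It permutes the three axes, and the kernel of this action consists of the identity and the three half-turns about them. The tetrahedral subgroup $\mathbb T$ is the preimage of the even permutations. Every element of $\mathbb O$ matches all of $Z$, so we may assume that $Z\ne X$.

Call $u\notin Z$ a *boundary node* if $u\in B(v)$ for some $v\in Z$. Then $|u|\le2\rho$, and $u$ lies on an axis of $\Omega$. Let $A$ be an anchor of $B(u)$. It is not a cross, because a pair is never joined to an octahedron.

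*Step 1: $\mathcal M(A)$ is a union of cosets of $\mathbb T$ in $\mathbb O$.*

If $A$ is strong, then by Lemma B.5 it is the cube, the cuboctahedron or one of the two tetrahedra associated with $\Omega$. The same holds for its counterpart, and the claim follows.

Let $A=w$ be framed. Lemmas B.2 and B.6 give $\mathcal M(w)\subseteq\mathbb O$. The ball $B(v)$ contains a nonzero node on each axis. For $v=0$ this is clear. For $v\ne0$, it holds because the four nodes of an octahedral class that are orthogonal to $v$ are equidistant from $v$.

By Lemma B.3 with $m=4$, the set $\mathcal M(w)$ is therefore the full preimage of a set $\Pi$ of permutations of the axes. By the same lemma, the number of $\pi\in\Pi$ with $\pi(i)=j$ does not depend on $j$, so it equals $|\Pi|/3$. Any even permutation $\pi$ and any odd permutation $\pi'$ share an assignment $i\mapsto j$ that no other permutation makes. Thus

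$$
\mathbf 1_\Pi(\pi)+\mathbf 1_\Pi(\pi')=|\Pi|/3 .
$$

So $\mathbf 1_\Pi$ is constant on each parity class, as claimed.

*Step 2: the anchor can be moved by any $g\in\mathbb T$.*

If $A$ is strong, then $gA=A$. If $A=w$ is framed, apply Step 1 with $X$ in place of $Y$. This is allowed, since all the properties used also hold for the pair $(X,X)$. The identity matches $w$, so $g$ does too. Therefore $gw$ is a framed node of $X$ with $h(gw)=gh(w)$. Returning to $Y$, we obtain

$$
\mathcal M(gw)=\mathcal M(w)g^{-1}=\mathcal M(w).
$$

*Step 3: all anchors at boundary nodes have the same set $\mathcal M$.*

For $i=1,2$, let $u_i$ be a boundary node, let $A_i$ be an anchor of $B(u_i)$, and let $p_i\in A_i\cap B(u_i)$. Then $|p_i|\le3\rho$. We claim that $|p_1-gp_2|\le3\rho$ for some $g\in\mathbb T$.

If both $|p_i|$ exceed $2\rho$, then both $|u_i|$ lie in $(\rho,2\rho]$. Since $\mathbb T$ is transitive on $\Omega$, we can place $gu_2$ on the ray through $u_1$. Then $|u_1-gu_2|\le\rho$, and the claim follows.

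Otherwise we may assume that $s=|p_1|\le3\rho$ and $t=|p_2|\le2\rho$. For unit vectors $e,f$, the numbers $c_g=\langle e,gf\rangle$ with $g\in\mathbb T$ have mean $0$ and mean square $1/3$. If $c$ is their maximum, averaging $(c-c_g)(1+c_g)\ge0$ gives $c\ge1/3$. So for some $g$,

$$
|p_1-gp_2|^2\le s^2+t^2-\tfrac23st\le9\rho^2 .
$$

The last inequality holds at the four corners of $[0,3\rho]\times[0,2\rho]$, and hence throughout by convexity. This proves the claim.

By Step 2, we may now assume that $A_1$ and $A_2$ contain equal or adjacent nodes. If both are framed nodes, Lemma B.2 gives $\mathcal M(A_1)=\mathcal M(A_2)$. If both are strong, Lemma B.5 does. Finally, suppose that a framed anchor $w$ is adjacent to a node $z$ of a strong anchor $a$. Every $Q\in\mathcal M(w)$ preserves $\Omega$ and sends $z$ into $a'$. Since $a$ is determined by $\Omega$, its shape and one node, $Qa=a'$. The reverse inclusion follows from Lemma B.3, exactly as in Lemma B.7.

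*Conclusion.* After $Z$ is deleted from the $\rho$-graph, every component contains a boundary node. By Lemma B.7 and Steps 1 and 3, all anchors have the same nonempty set $\mathcal M\subseteq\mathbb O$. Its elements match every node of $X$.

In all cases we have found a rotation $Q$ with $QX\subseteq Y$ that preserves labels. The constant readout shows that $|X|=|X'|$. Hence $Y$ is all of $X'$, and the two clouds are congruent. $\square$

### B.4 Proof of Theorem 4.1

Now $L=6$, and the inputs are crystals. An unframed node $x$ is either *isotropic*, with $H_x=SO(3)$, or *axial*, with $H_x$ equal to $SO(2)$ or $O(2)$ about some axis through $x$. A neighbor of $x$ is *transverse* if $x$ is isotropic or the neighbor lies off this axis.

**Lemma B.8.** *Let $z$ be a transverse neighbor of an unframed node $x$, at distance $\delta$.*

1. *If $x$ is isotropic, at least $16$ nodes with the color of $z$ lie at distance $\delta$ from $x$.*
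2. *If $x$ is axial, at least $7$ such nodes lie on the circle through $z$ around the axis. One of them is at distance less than $\delta$ from two others on that circle.*

*Proof.* These are classical design arguments (Delsarte et al., 1977; Hong, 1982).

In case 1, (S2) shows that the spherical harmonics of degrees $1,\dots,6$ sum to zero over these nodes. So every polynomial of degree at most $6$ has the same average over the nodes as over the sphere. Polynomials of degree at most $3$ on the sphere form a space of dimension $16$. With fewer nodes, a nonzero such polynomial would vanish on all of them, and its square would have average zero.

In case 2, use coordinates $(\zeta,\eta)\in\mathbb C\times\mathbb R$ centered at $x$, with $\eta$ along the axis. For $1\le k\le6$, both $\zeta^k$ and $i\eta\zeta^k$ are $H_x$-equivariant maps into the plane of weight $k$ in $V_k$. Apply (S2) to the neighbors that have the color of $z$ and the same values of $|\zeta|$ and $|\eta|$. Both sums vanish. Hence $\sum\zeta^k=0$ over the $N$ such nodes on the circle through $z$.

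Rescale so that $|\zeta|=1$, and let $e_k$ be the elementary symmetric functions of these $N$ numbers. Newton's identities give $e_k=0$ for $1\le k\le\min(N,6)$. Since $e_N\ne0$, we have $N\ge7$. Also $e_{N-k}=e_N\overline{e_k}$. So if $N\le13$, the nodes form a regular polygon. If $N\ge14$, some two consecutive angular gaps sum to at most $4\pi/N<\pi/3$. In both cases some node has both adjacent gaps smaller than $\pi/3$. The corresponding chords are shorter than the radius of the circle, which is at most $\delta$. $\square$

**Lemma B.9.** *Every ball $B(u)$ contains a framed node.*

*Proof.* Suppose that $B(u)$ contains none. As it is not collinear, it contains a transverse neighbor $z$ of $u$. Let $a$ be the color class of $z$, which is unframed. Lemma B.8 gives at least seven nodes of $a$ on a sphere of radius at most $\rho$. They are pairwise adjacent and not collinear. So some node of $a$ has a transverse neighbor in $a$.

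Let $\delta$ be the least distance from a node of $a$ to a transverse neighbor in $a$. The minimum exists by periodicity. Apply Lemma B.8 to a pair that attains it.

If $a$ is isotropic, we obtain $16$ points on a sphere of radius $\delta$ that are pairwise at least $\delta$ apart. The open caps of angular radius $\pi/6$ around them are disjoint. But each covers the fraction $(1-\cos\frac\pi6)/2>1/16$ of the sphere, a contradiction.

If $a$ is axial, we obtain a node of $a$ with two neighbors in $a$ at distance less than $\delta$. The three nodes lie on a circle, so they are not collinear. One of the two neighbors is therefore transverse, which contradicts the choice of $\delta$. $\square$

**Identification.** Choose a framed node $x\in X$, a node $y\in Y$ and a rotation $Q$ with $Qh(x)=h(y)$. Let $g(z)=y+Q(z-x)$. By Lemma B.2, the property

$$
g(z)\in Y\quad\text{and}\quad h(g(z))=Qh(z)
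$$

passes from a framed node to all its neighbors. By (C), Lemma B.9 and the connectivity of the $\rho$-graph, it holds at every node of $X$.

By (S1), $g$ preserves the number of neighbors. So $g(X)$ is closed under adjacency, and $g(X)=Y$. Thus every component of $X'$ is congruent to $X$. The constant readout shows that $X$ and $X'$ have the same density, so $X'$ has only one component.

**The converse.** Let $\Lambda$ be the planar triangular lattice of side $1$, and let $\tau$ be the center of one of its triangles. Fix an integer $K>\max(2r,2)$. The crystal $X$ has a layer at each height $k/2$, with $k\in\mathbb Z$. The layer is $\Lambda+\tau$ if $K$ divides $k$, and $\Lambda$ otherwise. To obtain $X'$, replace $\Lambda+\tau$ by $\Lambda-\tau$ at the odd multiples of $K$. All labels are equal. Both crystals have spacing at most $1$.

The shortest distance, $1/2$, occurs only vertically, between unshifted layers. So an isometry from $X$ to $X'$ would preserve the vertical direction and map shifted layers to shifted layers. Consecutive shifted layers lie directly above each other in $X$ but not in $X'$. Hence the crystals are not congruent.

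By translation symmetry, features are constant on each layer. The rotation of order $3$ about the vertical line through any node preserves every layer. By (F), each feature of degree $2$ is fixed by all vertical rotations. The same holds for the total message that a node receives from any one layer.

Two layers within the cutoff include at most one shifted layer. So the corresponding layers of $X'$ are either the same as in $X$ or their images under a vertical half-turn. By induction on the depth, corresponding layers receive equal messages and have equal features. The outputs agree. $\square$

### B.5 Proofs of Theorem 5.1 and Corollary 5.2

We use two published results.

- Linear combinations of the functions $\tanh(a\cdot I+b)$ are dense in the continuous functions on any compact set (Pinkus, 1999). In particular, they span all functions on a finite set.
- Let $M\subseteq\mathbb R^D$ be semialgebraic and let $G:\mathbb R^D\times\mathbb R^q\to\mathbb R$ be analytic. For almost every $(\theta_1,\dots,\theta_{D+1})$, every $z\in M$ with $G(z,\theta_i)=0$ for all $i$ satisfies $G(z,\theta)=0$ for all $\theta$. This is a case of the finite witness theorem (Amir et al., 2023, Theorem A.2).

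**Part 1.** Fix $X,X'$ and the parameters of the earlier layers. The value $I(x,z)$ determines the two states and $z-x$ up to a common rotation, since it contains all their inner and triple products. For each of the finitely many values $e$ of $I$ on pairs within the cutoff, set

$$
N_e(x)=\#\{z:I(x,z)=e\},\qquad \sigma_{e,c}(x)=\sum_{z:\,I(x,z)=e}w_c(x,z).
$$

Let $\mathcal A(x)$ be the list of all these quantities. It determines the state of $x$ through the term $z=x$.

Consider any degree-$1$ layer applied to an equivariant function of the current state. On pairs with a given value $e$, its scalar messages are constant. Its vector messages are fixed by the common stabilizer of the seven vectors, so they lie in the span of the $w_c$. By equivariance, the coefficients can be chosen to depend only on $e$. Hence the output of the layer is an equivariant function of $\mathcal A(x)$.

Next we show that, for almost all parameters of the CrossNet layer, $\mathcal A$ is an equivariant function of the new state. The weight $\chi$ is a positive function of $e$. So, as the parameters vary, the coefficient vectors $(\chi\phi_0(e))_e$ and $(\chi\phi_{q,c}(e))_{e,c}$ span their ambient spaces. A nonzero analytic function is nonzero almost everywhere. Therefore the following hold for almost all parameters and all nodes $x,y$.

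- If the counts $N_e$ differ at $x$ and $y$, then $s^+(x)\ne s^+(y)$.
- If the Gram matrices of the $\sigma_{e,c}$ differ at $x$ and $y$, then $\langle v_1^+,v_2^+\rangle$ differs at $x$ and $y$. Indeed, the difference is a nonzero bilinear form in two independent coefficient vectors.
- The three vectors $v_q^+(x)$ have the same span as the $\sigma_{e,c}(x)$, since that span has dimension at most three.

Suppose now that a rotation $Q$ maps the new state of $x$ to that of $y$. Then the counts agree, and some orthogonal map $P$ sends every $\sigma_{e,c}(x)$ to $\sigma_{e,c}(y)$. The maps $P$ and $Q$ agree on the $v_q^+(x)$, and hence on all the $\sigma_{e,c}(x)$. So $Q\mathcal A(x)=\mathcal A(y)$.

Choose the layers in this way one after another. Every degree-$1$ feature of depth $3n$ is then an equivariant function of the final state. By Theorem 3.1, the multisets of final values $I(x,x)$ differ for $X$ and $X'$. So some neuron $\phi_{\rm out}$ separates them. Thus $F_\theta(X)-F_\theta(X')$ is a nonzero analytic function of $\theta$, which proves part 1.

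**Part 2.** Fixing the labels and the two cutoff graphs divides the pairs of $n$-node clouds into finitely many semialgebraic subsets of $\mathbb R^{6n}$. On each of them, $F_\theta(X)-F_\theta(X')$ is the restriction of an analytic function of the positions and $\theta$. Apply the finite witness theorem to each subset and use part 1. $\square$

**The corollary.** By part 2, a continuous invariant function on a compact subset of $\mathcal C_{n,r}$ factors through $\mathbf F$. The factor is continuous, because $\mathbf F$ is a quotient map onto its compact image. An MLP approximates this factor uniformly. $\square$

### B.6 Proof of Proposition 6.1

All labels are equal in these examples.

**Part 1.** Choose $m>\max(L,2)$ and $0<\epsilon\le1/2$ with $1+2\sqrt{1-\epsilon^2}>r$. Let $X$ consist of the two nodes $(0,0,\pm\frac12)$ and two aligned regular $m$-gons. The polygons are horizontal, have radius $\epsilon$, and are centered on the vertical axis at heights $\pm(\frac12+\sqrt{1-\epsilon^2})$. Obtain $X'$ by applying the vertical rotation $R$ through $\pi/m$ to the lower polygon.

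Both clouds have spacing $1$. Only the distances between the two polygons change, and their minimum increases. So the clouds are not isometric.

No edge joins the two polygons. By (F), the features of the axial nodes are fixed by $R$, and so is the total message from a polygon to an axial node. By induction on the depth, the features on the lower polygon of $X'$ are the images under $R$ of those in $X$, and all other features agree. The outputs are equal.

**Part 2.** Choose integers $K>r+2$ and $N\ge13K$. Let $e_1,\dots,e_N$ be equally spaced horizontal unit vectors, let $\nu$ be the vertical unit vector, and let $t_k=\nu\times e_k$. The cloud $X$ consists of the *spoke nodes* $je_k$ for $1\le j\le K$, and the *extra nodes*

$$
je_k\pm\epsilon(t_k+\nu),\qquad j\in\{1,K\},
$$

where $\epsilon>0$ is sufficiently small. Obtain $X'$ by applying the reflection $\sigma$ in the horizontal plane to the outer extra nodes, those with $j=K$.

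Both clouds are connected at scale $1$, and every node is within distance $1$ of three spoke nodes on a circle. So both have spacing at most $1$. An isometry between them would fix the centroid and preserve the spoke nodes, which are the nodes of integer norm. Every such isometry maps $X$ to $X$ or to $\sigma X$, and neither equals $X'$.

The half-turn about a spoke preserves $X$ and its set of outer extra nodes. At a spoke node, the vector features and the total vector message from the outer extra nodes therefore point along the spoke. In particular, they are fixed by $\sigma$. No edge joins an inner extra node to an outer one. By induction and $O(3)$-equivariance, the features of the outer extra nodes in $X'$ are the images under $\sigma$ of those in $X$, and all other features agree. The outputs are equal.

**Part 3.** Write $n=2k+4$. Start from the ladder $\{0,\dots,k\}\times\{0,1\}\times\{0\}$ together with the node $(-1,0,0)$. Add $(k+1,0,0)$ to obtain $X$, or $(k+1,1,0)$ to obtain $X'$. Both clouds have spacing $\sqrt2$, and their diameters differ.

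A feature of depth $T$ depends only on the nodes within distance $Tr$. Suppose that $Tr\le k/2$. Nodes whose first coordinate is at most $k/2$ then have the same features in both clouds. The remaining nodes and their features correspond under the half-turn about the long axis of the ladder. The outputs are equal. $\square$
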